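# A Short Convergence Proof for High-Dimensional Huber Regression over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xia, Wei, and Zhao showed that projected gradient tracking solves Lasso-constrained Huber regression over a network at the centralized linear rate, up to a statistical error. We give a short, self-contained proof of this theorem. The local restricted smoothness condition is ordinary smoothness in a suitable norm, and in the dual of that norm the tracking error obeys a one-step recursion. A single induction then suffices, with no Lyapunov function, sums over past iterates, or $z$-transform. The resulting bound is stronger than the original: it holds at every agent, needs no upper bound on the mixing parameter in terms of the condition number, and replaces the number of agents $m$ by $\sqrt m$. All constants are explicit. A separate example shows that the factor $\sqrt m$ in our connectivity condition is optimal and clarifies the constant implicit in the original condition.**

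***Index Terms*—Decentralized estimation, gradient tracking, Huber regression, restricted strong convexity, dual norm, linear convergence.**

## I. Introduction

Sparse linear models are a basic tool when features outnumber observations. If the noise is heavy-tailed, the squared loss is commonly replaced by the Huber loss [2], which retains optimal statistical rates under weak moment conditions [3]. When the observations are spread over a network, one also needs an algorithm that computes the estimator through local communication. Xia, Wei, and Zhao [1] proposed such an algorithm, NetHLasso. Their main result [1, Theorem 4] states that it converges linearly, at the centralized rate, up to a statistical error. That theorem is the subject of this paper.

In the centralized setting, the corresponding theory is due to Agarwal, Negahban, and Wainwright [4]. They observed that the errors of feasible iterates are approximately sparse. Restricted strong convexity (RSC) and restricted smoothness (RSM) can therefore replace their global counterparts in the analysis of projected gradient descent.

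In the peer-to-peer setting, gradient tracking [5]–[7] supplies each agent with an estimate of the global gradient. Classical analyses bound the tracking error by a one-step recursion in the Euclidean norm, but the Lipschitz constants in that recursion grow with the dimension. Maros, Scutari, Sun, and Cheng [8] overcame this for least squares by controlling the tracking error only along approximately sparse directions. Their analysis is the closest predecessor of ours. It couples optimization, consensus, and tracking errors over all past iterations, and resolves the coupling with a $z$-transform. A sum over the history also appears in recent work on decentralized sparse quantile regression [9, Proposition 3.1]. Related algorithms use acceleration [10], double mixing [11], or stochastic non-Euclidean updates [12]. The proof of [1, Theorem 4] is in supplementary material that was not available to us, so our comparison of techniques refers to [8] and [9].

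In this paper, we show that a change of norm removes the dependence on the history. The contributions are the following.

- We prove [1, Theorem 4] by one induction on two inequalities. No result of [1], or any other convergence theorem, is used.
- The same proof gives a worst-agent bound, a weaker connectivity requirement, and a smaller network error. It contains the centralized result [1, Theorem 3] as the case $m=1$.
- We show that our connectivity requirement has the optimal order in $m$. The same example shows that the constant implicit in the requirement of [1] cannot be absolute when the local smoothness parameter is degenerate.

The individual ingredients are known. Lemma 1 and the computation behind Proposition 1 follow [4], with an inexact version in [8]. Lemma 2 is a textbook fact [13, Theorem 2.1.5]. The row-sum bound on the mixing matrix is also used in [8]. The simplification comes from running the classical tracking recursion in the dual of the norm defined by RSM, with maxima over agents in place of averages.

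Section II states the problem. Section III treats one inexact gradient step, Section IV presents the main result, and Section V concludes. Appendix A contains the complete convergence proof. Appendix B contains the example, on which that proof does not depend.

*Notation.* A bar denotes an average over agents, as in $\bar y=\frac1m\sum_i y_i$. The restriction of $u$ to an index set $\mathcal S$ is $u_{\mathcal S}$, and $e_j$ is a coordinate vector. We write $\mathbf 1$ for the all-ones vector, $J=\frac1m\mathbf 1\mathbf 1^\top$, and $\Pi_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$.

## II. Background and Problem Setup

This section recalls the estimator and the hypotheses of [1, Theorem 4].

### A. Background

Each of $m$ agents holds $n$ observations $\{(y_j,x_j)\}_{j\in\mathcal J_i}$ from a linear model. The coefficient vector $\theta^\star\in\mathbb R^d$ has at most $s$ nonzero entries, where $s\ge1$. Given $R>0$, let $\mathcal C=\{\theta:\|\theta\|_1\le R\}$ and

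$$
\widehat\theta\in\arg\min_{\theta\in\mathcal C}\Big\{\mathcal L(\theta)=\frac1m\sum_{i=1}^m\mathcal L_i(\theta)\Big\},\qquad
\mathcal L_i(\theta)=\frac1n\sum_{j\in\mathcal J_i}h_\alpha(y_j-x_j^\top\theta). \tag{1}
$$

The Huber loss $h_\alpha(u)$ equals $u^2/2$ for $|u|\le\alpha$ and $\alpha|u|-\alpha^2/2$ otherwise. Beyond the assumptions below, we use only that each $\mathcal L_i$ is convex and differentiable.

As in [1], we suppose throughout that $\|\widehat\theta\|_1=R$, and we measure statistical error by

$$
\Delta=2\sqrt s\,\|\widehat\theta-\theta^\star\|_2+2\|\widehat\theta-\theta^\star\|_1 .
$$

### B. Problem setup

Write $T_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$.

*a) Global landscape:* The average loss has curvature bounded above and below, up to $\ell_1$ tolerances.

**Assumption 1** (Global RSM and RSC). *There are positive constants $L,\tau_L,\mu,\tau_\mu$ with $\kappa=L/\mu\ge1$, and a radius $r\ge R$, such that*

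$$
T_{\mathcal L}(a,b)\le\tfrac L2\|a-b\|_2^2+\tau_L\|a-b\|_1^2\quad\text{for all }a,b,
$$

$$
T_{\mathcal L}(a,b)\ge\tfrac\mu2\|a-b\|_2^2-\tau_\mu\|a-b\|_1^2\quad\text{if }\|a\|_2,\|b\|_2\le r.
$$

In particular, both inequalities hold on $\mathcal C$.

*b) Local landscape:* The individual losses need only an upper bound.

**Assumption 2** (Local RSM). *There are positive constants $\ell,\tau_\ell$ such that, for all $i,a,b$,*

$$
T_{\mathcal L_i}(a,b)\le\tfrac\ell2\|a-b\|_2^2+\tau_\ell\|a-b\|_1^2 .
$$

*c) Network setup:* The agents communicate over an undirected graph with weights $W=(w_{ij})$.

**Assumption 3** (Weights). *The matrix $W$ is symmetric, positive on the diagonal and on edges, and zero elsewhere. It satisfies $W\mathbf 1=\mathbf 1$ and $\rho=\|W-J\|_2<1$.*

We measure mixing by

$$
\delta=\max_i\sum_j\Big|w_{ij}-\frac1m\Big|\le\sqrt m\,\rho . \tag{2}
$$

The inequality holds because each row of $W-J$ has Euclidean norm at most $\rho$.

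### C. Theoretical roadmap

Define a norm and its dual by

$$
\|u\|_\circ=\big(\ell\|u\|_2^2+2\tau_\ell\|u\|_1^2\big)^{1/2},\qquad
\|g\|_*=\max_{\|u\|_\circ=1}\langle g,u\rangle ,
$$

and put $\Lambda=\ell+10s\tau_\ell$. The proof rests on three facts.

First, for a feasible $\theta$, the quantity $\|\theta-\widehat\theta\|_\circ^2$ is at most $\Lambda\|\theta-\widehat\theta\|_2^2$ plus a statistical term. Second, Assumption 2 reads $T_{\mathcal L_i}(a,b)\le\frac12\|a-b\|_\circ^2$, so each $\nabla\mathcal L_i$ is 1-Lipschitz from $\|\cdot\|_\circ$ to $\|\cdot\|_*$, with no tolerance term. Third, one communication round contracts the worst-agent disagreement by the factor $\delta$ in every norm.

The network therefore perturbs a centralized step by a term of order $\delta\Lambda$ times the squared error. The curvature $\mu$ absorbs this term.

## III. Warm-Up: One Inexact Projected Gradient Step

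We first consider a projected step along an arbitrary vector $y$.

**Proposition 1.** *Let Assumption 1 hold and let $\gamma\ge L$. For $z\in\mathcal C$ and $y\in\mathbb R^d$, set $\theta^+=\Pi_{\mathcal C}(z-y/\gamma)$. If $\|z-\widehat\theta\|_2^2$ and $\|\theta^+-\widehat\theta\|_2^2$ are both at most $E$, then*

$$
\gamma\|\theta^+-\widehat\theta\|_2^2\le(\gamma-\mu)E+(40\tau_L+10\tau_\mu)(sE+\Delta^2)+2\langle\nabla\mathcal L(z)-y,\ \theta^+-\widehat\theta\rangle .
$$

For centralized projected gradient descent the last term vanishes. In the decentralized setting we bound it by the duality between $\|\cdot\|_*$ and $\|\cdot\|_\circ$.

## IV. Decentralized Sparse Robust Regression

In this section, we state the algorithm and its guarantee, and then discuss the connectivity condition.

### A. Optimization algorithm

Write $g_i^t=\nabla\mathcal L_i(z_i^t)$. Starting from $\theta_i^1=z_i^0\in\mathcal C$ and $y_i^0=g_i^0$, NetHLasso computes, for $t\ge1$,

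$$
z_i^t=\sum_jw_{ij}\theta_j^t,\qquad
y_i^t=\sum_jw_{ij}\big(y_j^{t-1}+g_j^t-g_j^{t-1}\big),\qquad
\theta_i^{t+1}=\Pi_{\mathcal C}\big(z_i^t-y_i^t/\gamma\big). \tag{3}
$$

In [1] all initial points are zero. Since $W$ is doubly stochastic, averaging (3) gives the tracking identity $\bar y^t=\bar g^t$.

### B. Statistical and computational guarantees

**Theorem 1.** *Let Assumptions 1–3 hold, let $\gamma=c_\gamma L$ with $c_\gamma\ge1$, and suppose that*

$$
\mu\ge96\max\{s\tau_L,\ s\tau_\mu,\ \delta\Lambda\}. \tag{4}
$$

*Then, for all $t\ge1$,*

$$
\max_i\|\theta_i^t-\widehat\theta\|_2^2\le
\underbrace{C_0\Big(1-\frac1{3c_\gamma\kappa}\Big)^{t-1}}_{\text{optimization error}}
+\underbrace{\frac{120}\mu\,(\tau_L+\tau_\mu+3\delta\tau_\ell)\,\Delta^2}_{\text{statistical error}}, \tag{5}
$$

*where $C_0=\max_i\big\{\|\theta_i^1-\widehat\theta\|_2^2+\|g_i^1\|_*^2/\Lambda\big\}$.*

For $m=1$ we have $\delta=0$, and Theorem 1 gives [1, Theorem 3] with the same constant $96$. For general $m$ it yields the main theorem of [1], which we state with its constants made explicit.

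**Corollary 1** ([1, Theorem 4]). *Let Assumptions 1–3 hold, let $\gamma=c_\gamma L$ with $c_\gamma\ge1$, and let $\mu\ge240s\max\{\tau_L,\tau_\mu\}$. Suppose that*

$$
\rho\le c\,\min\Big\{\frac1\kappa,\ \frac{\mu^2}{(\ell+s\tau_\ell)\mu+ms\tau_\ell\ell+m\ell^2}\Big\}, \tag{6}
$$

*where $c=\frac1{960}\min\{1,\sqrt m\,\ell/\mu\}$. Then, with $C_3=3C_0/2$ and $C_4=3c_\gamma$,*

$$
\frac1m\sum_{i=1}^m\|\theta_i^t-\widehat\theta\|_2^2\le C_3\Big(1-\frac1{C_4\kappa}\Big)^t+\frac{120}\mu(\tau_\mu+\tau_L)\Delta^2+\frac{360}\mu\,\frac{\rho m\tau_\ell}{(1-\rho)^2}\Delta^2 .
$$

The factor $1/\mu$, which the $O(\cdot)$ notation of [1] suppresses, makes the bound invariant under rescaling of the losses.

### C. Discussion of the connectivity condition

By (2), the network part of (4) holds as soon as

$$
\rho\le\frac{\mu}{96\sqrt m\,(\ell+10s\tau_\ell)}. \tag{7}
$$

In the usual case $\ell\ge\mu$, this range is larger than (6) by a factor of at least $\sqrt m\,\ell/\mu$.

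The constant $c$ in (6) is left unspecified in [1]. Ours is the absolute constant $1/960$ whenever $\ell\ge\mu/\sqrt m$, and in particular whenever $\ell\ge\mu$. The assumptions formally allow a smaller $\ell$, compensated by $\tau_\ell$. The next result shows that no absolute constant covers this degenerate range.

**Proposition 2.** *There is an absolute constant $K$ such that, for infinitely many $m$, some instance of (1) and some network have the following properties.*

*(i) We have $s=R=1$, and the unique solution is $\widehat\theta=\theta^\star$, with $\|\widehat\theta\|_1=1$. Thus $\Delta=0$.*

*(ii) Assumptions 1–3 hold with $\mu=L=r=1$, $\tau_\mu=\tau_L\le1/240$, $\tau_\ell=5$, every $\ell>0$, and $\rho\le K/\sqrt m$.*

*(iii) Started from zero with $\gamma=1$, the iterates (3) satisfy $\|\theta_i^t-\widehat\theta\|_2^2=2$ for all $i$ and all $t\ge2$.*

Taking $\ell=1$ shows that $\sqrt m$ in (7) cannot be replaced by any $o(\sqrt m)$. Taking $\ell=1/m$ makes the minimum in (6) at least $1/12$. Corollary 1 then holds with $c=1/(960\sqrt m)$ and would be false with $c=12K/\sqrt m$. The reduction of $c$ for very small $\ell$ is therefore forced by the algorithm.

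## V. Conclusion

We have proved the linear convergence of NetHLasso by a single induction, measuring the tracking error in the dual of the norm supplied by restricted smoothness. The argument controls every agent and gives a connectivity condition of optimal order in the network size. It applies unchanged to any convex differentiable local losses satisfying the same landscape conditions, including least squares.

## Appendix A: Proofs of the Convergence Results

### A. Technical lemmas

**Lemma 1** (Feasible errors). *If $\theta\in\mathcal C$ and $\|\theta-\widehat\theta\|_2^2\le E$, then*

$$
\|\theta-\widehat\theta\|_1^2\le5(sE+\Delta^2),\qquad
\|\theta-\widehat\theta\|_\circ^2\le\Lambda E+10\tau_\ell\Delta^2 .
$$

*Proof.* Let $u=\theta-\widehat\theta$ and $\mathcal S=\operatorname{supp}(\theta^\star)$. Since $\|\widehat\theta\|_1=R$,

$$
\|\widehat\theta\|_1\ge\|\widehat\theta+u\|_1\ge\|\widehat\theta_{\mathcal S}\|_1-\|u_{\mathcal S}\|_1+\|u_{\mathcal S^c}\|_1-\|\widehat\theta_{\mathcal S^c}\|_1 .
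$$

Hence $\|u\|_1\le2\|u_{\mathcal S}\|_1+2\|\widehat\theta_{\mathcal S^c}\|_1\le2\sqrt{sE}+\Delta$. The Cauchy–Schwarz inequality gives the first claim, and the definition of $\|\cdot\|_\circ$ gives the second. □

**Lemma 2** (Lipschitz gradients). *For all $i,a,b$, we have $\|\nabla\mathcal L_i(a)-\nabla\mathcal L_i(b)\|_*\le\|a-b\|_\circ$.*

*Proof.* Let $f=\mathcal L_i$. Convexity and Assumption 2 give, for every $u$,

$$
\langle\nabla f(a)-\nabla f(b),u\rangle=T_f(a,b)+T_f(a-u,a)-T_f(a-u,b)\le\tfrac12\|a-b\|_\circ^2+\tfrac12\|u\|_\circ^2 .
$$

Maximize over $\|u\|_\circ=\|a-b\|_\circ$. □

**Lemma 3** (Mixing). *For any norm, any vectors $v,v_1,\dots,v_m$, and any $i$,*

$$
\Big\|\sum_jw_{ij}v_j-\bar v\Big\|\le\delta\max_j\|v_j-v\| .
$$

*Proof.* The vector on the left equals $\sum_j(w_{ij}-\frac1m)(v_j-v)$. □

### B. Proof of Proposition 1

Let $u=z-\widehat\theta$ and $v=\theta^+-\widehat\theta$. The optimality condition for the projection, tested at $\widehat\theta$, is $\langle y+\gamma(v-u),v\rangle\le0$. Equivalently,

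$$
\gamma\|v\|_2^2\le\gamma\|u\|_2^2-\gamma\|v-u\|_2^2-2\langle y,v\rangle .
$$

The optimality of $\widehat\theta$, RSM at $(\theta^+,z)$, and RSC at $(\widehat\theta,z)$ give

$$
0\le2\mathcal L(\theta^+)-2\mathcal L(\widehat\theta)\le2\langle\nabla\mathcal L(z),v\rangle+L\|v-u\|_2^2+2\tau_L\|v-u\|_1^2-\mu\|u\|_2^2+2\tau_\mu\|u\|_1^2 .
$$

Add the two inequalities and use $\gamma\ge L\ge\mu$. By Lemma 1, $\|u\|_1^2\le5(sE+\Delta^2)$ and $\|v-u\|_1^2\le20(sE+\Delta^2)$, and the claim follows. □

### C. Proof of Theorem 1

Let $E_t$ be the right side of (5), and let $\epsilon$ be its statistical term. Put

$$
q=1-\frac{\mu}{3\gamma}\in\Big[\frac23,1\Big),\qquad a_t=\big(\Lambda E_t+10\tau_\ell\Delta^2\big)^{1/2}.
$$

Then $E_t\ge\epsilon$, $E_{t+1}=qE_t+(1-q)\epsilon$, and $a_t\le\frac32a_{t+1}$.

We also have $\delta\le\frac14$. Indeed, comparing RSC with the average of the local RSM bounds at the pair $(Re_1,0)$ gives $\ell+2\tau_\ell\ge\mu-2\tau_\mu$. By (4), it follows that $\Lambda\ge\mu/2$ and $\delta\le1/48$.

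We prove by induction that, for all $i$,

$$
(\mathrm A_t)\quad\|\theta_i^t-\widehat\theta\|_2^2\le E_t,\qquad\qquad
(\mathrm B_t)\quad\|y_i^t-\bar y^t\|_*\le4\delta a_t .
$$

The choice of $C_0$ gives $(\mathrm A_1)$ and $\max_j\|g_j^1\|_*\le a_1$. Since $y_i^1=\sum_jw_{ij}g_j^1$, Lemma 3 with $v=0$ gives $(\mathrm B_1)$.

Each $z_i^t$ is a convex combination of the feasible points $\theta_j^t$. By Lemma 1, $(\mathrm A_t)$ therefore implies

$$
z_i^t\in\mathcal C,\qquad\|z_i^t-\widehat\theta\|_2^2\le E_t,\qquad\|\theta_i^t-\widehat\theta\|_\circ\le a_t,\qquad\|z_i^t-\widehat\theta\|_\circ\le a_t . \tag{8}
$$

Now assume $(\mathrm A_t)$ and $(\mathrm B_t)$.

*a) Step 1: Gradient error.* Lemma 3 with $v=\widehat\theta$ and (8) give $\|z_j^t-\bar\theta^t\|_\circ\le\delta a_t$ for every $j$. Using $\bar y^t=\frac1m\sum_j\nabla\mathcal L_j(z_j^t)$ and Lemma 2, we obtain

$$
\|y_i^t-\nabla\mathcal L(z_i^t)\|_*\le\|y_i^t-\bar y^t\|_*+\frac1m\sum_j\|z_j^t-z_i^t\|_\circ\le6\delta a_t . \tag{9}
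$$

*b) Step 2: Proof of $(\mathrm A_{t+1})$.* Fix $i$, and let $F=\|\theta_i^{t+1}-\widehat\theta\|_2^2$ and $E=\max\{E_t,F\}$. By (9) and Lemma 1,

$$
2\langle\nabla\mathcal L(z_i^t)-y_i^t,\ \theta_i^{t+1}-\widehat\theta\rangle\le12\delta\big(\Lambda E+10\tau_\ell\Delta^2\big).
$$

Proposition 1 now gives

$$
\begin{aligned}
\gamma F&\le(\gamma-\mu+40s\tau_L+10s\tau_\mu+12\delta\Lambda)E+(40\tau_L+10\tau_\mu+120\delta\tau_\ell)\Delta^2\\
&\le\Big(\gamma-\frac\mu3\Big)E+\frac\mu3\,\epsilon ,
\end{aligned}
$$

where we used (4) and $62/96\le2/3$. Thus $F\le qE+(1-q)\epsilon$. If $F>E_t$, then $E=F$ and this inequality forces $F\le\epsilon\le E_t$, a contradiction. Hence $E=E_t$ and $F\le E_{t+1}$.

*c) Step 3: Proof of $(\mathrm B_{t+1})$.* The vectors $v_j=y_j^t+g_j^{t+1}-g_j^t$ have average $\bar y^{t+1}$. Apply Lemma 3 to them with $v=\bar y^t$, then Lemma 2, and then (8) at times $t$ and $t+1$:

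$$
\begin{aligned}
\|y_i^{t+1}-\bar y^{t+1}\|_*&\le\delta\max_j\big(\|y_j^t-\bar y^t\|_*+\|z_j^{t+1}-z_j^t\|_\circ\big)\\
&\le\delta\,(4\delta a_t+a_t+a_{t+1})\le4\delta a_{t+1}.
\end{aligned}
$$

The last inequality uses $4\delta\le1$ and $2a_t\le3a_{t+1}$. This closes the induction, and $(\mathrm A_t)$ is (5). ■

### D. Proof of Corollary 1

The second denominator in (6) factors as $(\ell+s\tau_\ell)(\mu+m\ell)$. Hence

$$
\delta\Lambda\le10\sqrt m\,\rho\,(\ell+s\tau_\ell)\le\frac{10c\,\mu^2}{\sqrt m\,\ell}\le\frac\mu{96},
$$

so (4) holds. Apply (5), bound the average by the maximum, and use $q^{-1}\le3/2$ and $\delta\le\rho m/(1-\rho)^2$. ■

## Appendix B: Proof of Proposition 2

Let $p$ be a large prime and let $\nu\ge3$ be an integer. We write $P\approx Q$ if every entry of $P-Q$ is $O(p^{-1/2})$, with an absolute constant independent of $\nu$ and of the iteration.

*a) Network:* We use the classical orthogonality graph of a projective space; see, e.g., [14]. Index the agents by the one-dimensional subspaces of $\mathbb F_p^\nu$. Set $A_{ij}=1$ if $i$ and $j$ are orthogonal, and $A_{ij}=0$ otherwise. Each row of $A$ has $D=\frac{p^{\nu-1}-1}{p-1}$ ones, and two distinct rows share $D'=\frac{p^{\nu-2}-1}{p-1}\ge1$ ones. Thus

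$$
m=pD+1,\qquad D=pD'+1,\qquad A^2=(D-D')I+D'\mathbf 1\mathbf 1^\top .
$$

The matrix $W=(A+I)/(D+1)$ satisfies Assumption 3 with $\rho\le2/\sqrt D$. Consequently,

$$
\sqrt m\,\rho\le2\sqrt{p+1},\qquad W\approx0,\qquad WA\approx I,\qquad\sum_{k\ge3}\sqrt m\,\rho^k=O(p^{-1/2}). \tag{10}
$$

*b) Data:* Let $d=n=m+1$, index the coordinates by $0,\dots,m$, and take $\theta^\star=e_0$. Let $b_i^\top$ be row $i$ of $B=[\mathbf 1,\ 3A]$. Agent $i$ has noiseless observations with covariates $\sqrt n\,e_1,\dots,\sqrt n\,e_m,\sqrt n\,b_i$. For sufficiently large $\alpha$, on the Euclidean unit ball we have

$$
\mathcal L_i(\theta)=\frac12\sum_{j=1}^m(e_j^\top\theta)^2+\frac12(b_i^\top\theta-1)^2 .
$$

The unique minimizer over $\mathcal C$ is $e_0$, which proves (i).

Let $H_i=\operatorname{diag}(0,I)+b_ib_i^\top$. Since $h_\alpha'$ is 1-Lipschitz, $T_{\mathcal L_i}(\theta+u,\theta)\le\frac12u^\top H_iu$ everywhere, with equality when both points lie in the unit ball. The entries of $H_i$ lie in $[0,10]$, and those of $\bar H-I$ lie in $[0,9/p]$. This proves (ii) with $\tau_\mu=\tau_L=5/p$, provided $p\ge1200$.

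*c) Trajectory:* Let $\sigma_1=0$ and $\sigma_t=(-1)^t$ for $t\ge2$. We show by induction that $\theta_i^t=\sigma_te_i$ exactly, which proves (iii). This holds for $t=1$. Suppose it holds up to time $t$.

Let $G^k$ and $Y^k$ have rows $(g_i^k)^\top$ and $(y_i^k)^\top$. For $1\le k\le t$, (10) gives $z_i^k\approx0$ and $b_i^\top z_i^k=3\sigma_k(WA)_{ii}\approx3\sigma_k$. Hence $G^k\approx\beta_kB$ with $\beta_k=3\sigma_k-1$.

The initial terms $Y^0$ and $G^0$ cancel in (3), so we may replace both by zero and set $\beta_0=0$. Unrolling (3) gives

$$
Y^t=JG^t+\sum_{k=1}^t(W^k-J)\big(G^{t+1-k}-G^{t-k}\big).
$$

Each row of $W^k-J=(W-J)^k$ has $\ell_1$-norm at most $\min\{2,\sqrt m\,\rho^k\}$. By (10), the terms with $k\ge3$ therefore sum to $\approx0$. For the remaining terms, we use

$$
JB\approx[\mathbf 1,\ 0],\qquad(W-J)B\approx[0,\ 3I],\qquad(W^2-J)B\approx[0,\ 3W]\approx0 .
$$

It follows that

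$$
z_i^t-y_i^t\approx-\beta_te_0-3(\beta_t-\beta_{t-1})e_i=
\begin{cases}
e_0+3e_i,&t=1,\\
-2e_0-9e_i,&t=2,\\
4e_0+18e_i,&t\ge3\text{ odd},\\
-2e_0-18e_i,&t\ge4\text{ even}.
\end{cases}
$$

A vector $v$ projects onto the vertex $\operatorname{sign}(v_i)e_i$ of the unit $\ell_1$-ball whenever $|v_i|\ge1+\max_{j\ne i}|v_j|$. All four vectors above meet this condition with slack at least $1$. For a sufficiently large absolute $p$, we therefore have $\theta_i^{t+1}=\sigma_{t+1}e_i$.

Fix such a $p$, set $K=2\sqrt{p+1}$, and let $\nu\to\infty$. ■
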